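\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Wb}{\overline{\mathcal{W}}_1}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Sharp Wasserstein Uncertainty Propagation under Degenerate Noise}
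\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Uncertainty Propagation (WUP) theorem of Chen, Katsoulakis and Zhang bounds the terminal error of a model SDE by its initial error $\delta$ and its $L^2$ drift error $\epsilon$. It allows degenerate noise, and its constant is exponential in the Lipschitz constant $A$ of the drift error. We determine how far it can be improved. For every reference drift that is linear up to a Lipschitz term in the range of the noise, we find the worst-case terminal error as a function of $(A,\delta,\epsilon)$, up to constant factors. The answer is governed by the number $k$ of steps that the drift needs to carry the noise into all directions. For equal initial measures and the Wasserstein distance with truncated cost, the worst-case error is of order $\min\{1,\epsilon+A^{2k}\epsilon^2\}$, although the two path laws may be mutually singular. In this distance the best WUP constant is of order $A^{k+1/2}/\sqrt{\log A}$, and it is exponential exactly when the Kalman rank condition fails. We also solve the problem without truncation. Finally, we show that the threshold $\epsilon\asymp A^{-k}$ is attained from a Gaussian initial measure by bounded, compactly supported errors, provided at least $2k+1$ directions are reached only at the last step. This includes kinetic Langevin dynamics in three or more space dimensions.
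\end{abstract}

\section{Introduction}

Score-based generative models, flow matching and learned surrogates of physical dynamics are fitted by regression. The drift of the model is matched to a reference drift, in mean square along the reference dynamics. The model is then run along its own trajectories, which may spend their time where the fit is poor. How much the regression error is amplified depends on the noise. For nondegenerate noise, Girsanov's theorem gives a bound that involves no derivative of the model \cite{CCLLSZ}. Without noise, Gr\"onwall's inequality gives a bound that is exponential in the Lipschitz constant of the model \cite{AV,BDD}.

Chen, Katsoulakis and Zhang \cite{CKZ} give a single estimate for both cases and for everything in between. Consider a model $X$ and a reference $Y$,
\begin{equation}\label{eq:sde}
\begin{aligned}
\dd X_t&=(\bb+\ff)(X_t,t)\dd t+\sig\dd W_t,&X_0&\sim m_1,\\
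\dd Y_t&=\bb(Y_t,t)\dd t+\sig\dd W_t,&Y_0&\sim m_2,
\end{aligned}
\end{equation}
for $0\le t\le1$, with marginal laws $\rho_1(t)$ and $\rho_2(t)$. If $\bb$ is $L$-Lipschitz and $\ff$ is $A$-Lipschitz in space, the first part of their WUP theorem gives
\begin{equation}\label{eq:wup}
\W(\rho_1(1),\rho_2(1))\le e^{A+L}\,\Xi,\qquad \Xi=\W(m_1,m_2)+\|\ff\|_{L^2(\rho_2)},
\end{equation}
where $\|\ff\|^2_{L^2(\rho_2)}=\int_0^1\E|\ff(Y_t,t)|^2\dd t$. The initial measures are arbitrary and $\sig$ may have any rank.

The intermediate case is the one that is particular to \eqref{eq:wup}. In kinetic Langevin dynamics, for instance, the noise acts on the velocity and reaches the position through the drift. An error in the position equation can make the path laws mutually singular. It can also cancel the transport term locally, so that the model is not even hypoelliptic. We ask how much such indirect noise can improve \eqref{eq:wup}, and we answer with matching lower and upper bounds. Besides $\W$ we use the distance $\Wb$ with cost $\min\{|x-y|,1\}$, since an unstable linear error can make $\W$ exponentially large just by sending mass far away. Below, $k$ is the Kalman index of the reference (Section~\ref{sec:background}). It equals $0$ for nondegenerate noise, $1$ for kinetic Langevin dynamics, and $\infty$ if some direction never feels the noise.

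\paragraph{1. The modulus of uncertainty propagation (Theorem~\ref{thm:main}).}
We compute the worst-case terminal error in both distances, up to constants, for all sizes of the initial error and of the drift error $\epsilon$. For equal initial measures and $k<\infty$ it is
\[
\min\{1,\ \epsilon+A^{2k}\epsilon^2\}\quad\text{in }\Wb,
\qquad\qquad
\epsilon+\frac{e^A}{\sqrt A}\,\epsilon\min\{1,A^k\epsilon\}\quad\text{in }\W .
\]
Thus $A$ disappears from the first-order term. The best constant in front of $\Xi$ for $\Wb$ is of order $A^{k+1/2}/\sqrt{\log A}$. For $k=\infty$ the exponential factor is necessary at first order, in both distances.

\paragraph{2. A lower bound from a Gaussian start (Theorem~\ref{thm:gauss}).}
The examples for Theorem~\ref{thm:main} start from atoms and hide the drift error in the tails of the reference. We give a second construction that needs neither feature. A bounded error of size $\epsilon=O(A^{-k})$ collects a fixed fraction of a Gaussian along a tree of thin tubes, against the noise, and changes the terminal law by a fixed amount.

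\paragraph{3. Upper bounds without absolute continuity (Theorem~\ref{thm:upper}).}
The matching upper bounds hold for whole paths. They use only a short-time entropy estimate for the reference, and the dimension enters only through the constant in that estimate. The idea is to restart the reference from the state of the model after each time step of order $1/A$. The resulting sequence has a likelihood ratio with respect to the reference, even when the model has none.

\subsection{Related work}

\paragraph{Stability under drift errors.}
The closest results are \eqref{eq:wup} and its predecessor \cite{MZK}, which has a constant of order $\sqrt A$ for nondegenerate noise on the torus. Birrell \cite{Birrell} treats perturbations of both drift and diffusion, including Wasserstein bounds for invariant measures of elliptic equations. For probability flow ODEs, Huang, Huang and Lin \cite{HHL} avoid the exponential factor by assuming two derivatives of the model, at the price of a rate $\epsilon^{1/2}$. For kinetic diffusions, Kozhina \cite{Kozhina} proves stability of transition densities under perturbations of the noisy component, and points to perturbations of the degenerate component as a question of interest. We know of no earlier matching bounds for errors outside the range of a degenerate, nonzero noise.

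\paragraph{Short-time regularization.}
Dividing time into blocks of length $1/A$, and converting a Wasserstein error into an entropy or total variation error after each block, is the method of Chen et al.\ \cite{CCLLLS}. See also the local error framework of Altschuler and Chewi \cite{AC}. Adding total variation errors over the blocks would give $A^{k+1/2}\epsilon$ in our setting, in place of $\epsilon+A^{2k}\epsilon^2$. Discarding a small event in order to use an $L^2$ error along the sampler appears in Lee, Lu and Tan \cite{LLT}. The entropy estimate that we use (Lemma~\ref{lem:entropy}) is a known type of log-Harnack inequality \cite{GW}, with the exponent of Seidman \cite{Seidman}.

\paragraph{Counterexamples.}
Our first construction sets an unstable drift against fluctuations of size $t^{k+1/2}$. The same competition underlies the examples of nonuniqueness for H\"older drifts in \cite{CdR,CdRM}. Errors hidden in the tails are used in \cite{Zhou} to destabilize discretized samplers. The dyadic tree of our second construction resembles those of branched transport \cite{Xia}.

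\subsection{Organization}
Section~\ref{sec:background} fixes the setting and Section~\ref{sec:main} states the main results. Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:atomic} and~\ref{sec:gauss} contain the two constructions, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

We work on $\R^d$ with time horizon $1$; any other fixed horizon reduces to this one by rescaling. Vector fields are Borel, and Lipschitz constants refer to the space variable and are uniform in time. Initial measures have finite first moments. By Kantorovich--Rubinstein duality, $\W(\mu,\nu)$ and $\Wb(\mu,\nu)$ are norms of $\mu-\nu$.

\begin{assumption}\label{ass}
The reference drift is $\bb(x,t)=Bx+\sig F(x,t)$, where $B,\sig\in\R^{d\times d}$, $F$ is Lipschitz and $F(0,\cdot)$ is bounded.
\end{assumption}

The \emph{Kalman index} $k$ is the least integer with $\rank[\sig,B\sig,\dots,B^k\sig]=d$, and $k=\infty$ if there is none. If $\sig$ is invertible, then $k=0$ and the form of $\bb$ is no restriction. The kinetic Langevin equation on $\R^n\times\R^n$,
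\begin{equation}\label{eq:kinetic}
\dd x_t=v_t\dd t,\qquad \dd v_t=-(\nabla V(x_t)+v_t)\dd t+\sqrt2\dd W_t,
\end{equation}
with $\nabla V$ Lipschitz, has $k=1$. Each further integration of the noise raises $k$ by one.

\begin{definition}
Let $\omega(A,\delta,\epsilon)$ be the supremum of $\W(\rho_1(1),\rho_2(1))$ over all $m_1,m_2$ with $\W(m_1,m_2)\le\delta$ and all $A$-Lipschitz $\ff$ with $\|\ff\|_{L^2(\rho_2)}\le\epsilon$. Define $\overline\omega(A,\delta,\epsilon)$ in the same way with $\Wb(\rho_1(1),\rho_2(1))$.
\end{definition}

Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $(B,\sig,F)$. We drive $X$ and $Y$ by the same Brownian motion, independent of $(X_0,Y_0)$. Gr\"onwall's inequality, applied with the reference drift and with the model drift, gives
\begin{align}
|X_t-Y_t|&\le e^{Lt}\Big(|X_0-Y_0|+\int_0^t|\ff(X_s,s)|\dd s\Big),\label{eq:gX}\\
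|X_1-Y_1|&\le e^{A+L}\Big(|X_0-Y_0|+\Big(\frac1{2A}\int_0^1|\ff(Y_s,s)|^2\dd s\Big)^{1/2}\Big).\label{eq:gY}
\end{align}
The second line also uses the Cauchy--Schwarz inequality on $\int_0^1e^{-As}|\ff(Y_s,s)|\dd s$. We write $\Psi_{s,t}$ for the stochastic flow of the reference and $P_{s,t}(x)$ for the law of $\Psi_{s,t}(x)$. Since the noise is additive, $\Psi_{s,t}$ is a bijection, both it and its inverse are $e^L$-Lipschitz, and $|\Psi_{0,t}(0)|\le C(1+\sup_{s\le1}|W_s|)$.

\section{The modulus of Wasserstein Uncertainty Propagation}\label{sec:main}

For $k<\infty$, $\delta\ge0$ and $\epsilon>0$, set
\begin{equation}\label{eq:Theta}
\alpha=A^{k+1/2}\delta,\qquad\beta=A^{2k}\epsilon^2,\qquad\Theta=\beta+\frac{\alpha}{\sqrt{\log(2+\alpha/\beta)}}.
\end{equation}

\begin{theorem}[Sharp WUP]\label{thm:main}
Under Assumption~\ref{ass} there is $A_0$ such that the following holds uniformly in $A\ge A_0$, $\delta\ge0$ and $\epsilon>0$.
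\begin{enumerate}
\item If $k<\infty$, then
\begin{align}
\overline\omega(A,\delta,\epsilon)&\asymp\min\{1,\ \delta+\epsilon+\Theta\},\label{eq:trunc}\\
\omega(A,\delta,\epsilon)&\asymp e^A\delta+\epsilon+\frac{e^A}{\sqrt A}\,\epsilon\min\{1,A^k\epsilon\}.\label{eq:full}
\end{align}
\item If $k=\infty$, then $\omega(A,\delta,\epsilon)\asymp e^A(\delta+A^{-1/2}\epsilon)$ and $\overline\omega\asymp\min\{1,\omega\}$.
\end{enumerate}
\end{theorem}

The lower bounds hold for each reference, not only for a specially chosen one. The terms have the following meaning.
\begin{itemize}
\item The term $\delta+\epsilon$ is the response of the reference itself.
\item An $A$-Lipschitz error needs time $1/A$ to double a distance. In that time the noise moves the least accessible coordinate by $A^{-k-1/2}$. Moving a unit mass this far costs $A^{-k-1/2}$ in $\delta$, or $A^{-2k}$ in $\epsilon^2$. Hence $\Theta$ is the mass that the two errors can take out of reach of the noise.
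\item The exponential in \eqref{eq:full} comes from the distance that this mass then travels.
\end{itemize}

\begin{corollary}[Best WUP constant]\label{cor}
Let $k<\infty$ and $A\ge A_0$. The least $K$ such that $\Wb(\rho_1(1),\rho_2(1))\le K\,\Xi$ for all $m_1,m_2$ and all $A$-Lipschitz $\ff$ satisfies
\[
K\asymp\frac{A^{k+1/2}}{\sqrt{\log A}}.
\]
Under the restriction $m_1=m_2$ it satisfies $K\asymp A^k$.
\end{corollary}

\begin{proof}
We use \eqref{eq:trunc}. If $\alpha\ge\sqrt A\,\beta$, then $\Theta\le C\alpha/\sqrt{\log A}$. Otherwise $\Theta\le C\sqrt A\,\beta$, so $\min\{1,\Theta\}\le\sqrt\Theta\le CA^{k+1/4}\epsilon$. This gives the first upper bound. The choice $\delta=\epsilon=A^{-k-1/2}$, for which $\alpha=1$ and $\beta=1/A$, matches it. For $\delta=0$ we have $\min\{1,\epsilon+\beta\}\le2A^k\epsilon$, and $\epsilon=A^{-k}$ matches this.
\end{proof}

The next theorem shows that the degree $k$ persists for smooth initial measures and bounded errors.

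\begin{theorem}[Lower bound from a Gaussian start]\label{thm:gauss}
Let Assumption~\ref{ass} hold with $1\le k<\infty$, and suppose that
\[
n:=d-\rank[\sig,B\sig,\dots,B^{k-1}\sig]\ge2k+1.
\]
Let $m_1=m_2=m$ have a bounded density with a positive lower bound on each compact set. There are $c,C,A_0>0$, depending on $(B,\sig,F,m)$, such that for every $A\ge A_0$ some $A$-Lipschitz field $\ff$ supported in $\{|x|\le C\}$ satisfies
\[
\|\ff\|_\infty\le C,\qquad\|\ff\|_{L^2(\rho_2)}\le CA^{-k},\qquad\Wb(\rho_1(1),\rho_2(1))\ge c.
\]
\end{theorem}

The theorem applies to \eqref{eq:kinetic} for $n\ge3$, for example with $V(x)=|x|^2/2$ and the stationary measure $\mathcal N(0,I_{2n})$. Together with Remark~\ref{rem:bounded} below, it shows that for such initial measures and errors the best constant in \eqref{eq:wup} itself, with the untruncated distance, is of order $A^k$.

\begin{remark}
The fields in \cite{CKZ} are differentiable. The fields of Theorem~\ref{thm:gauss} and Proposition~\ref{prop:barrier} are bounded and compactly supported, so their mollifications converge in $L^2_tL^\infty_x$ and have no larger Lipschitz constant. By Gr\"onwall's inequality, these examples may therefore be taken smooth.
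\end{remark}

\begin{remark}
We compare only with the first part of the WUP theorem. Its second part, for contractive drifts on $[0,T]$, multiplies all of $\Xi$ by a factor that decays exponentially in $T$. Such a factor can apply only to the initial error. Indeed, for the drifts $-2x$ and $-2x+a$ with a common initial measure, the terminal distance is $|a|(1-e^{-2T})/2$, while $\Xi=T|a|$.
\end{remark}

\section{Upper bounds without absolute continuity}\label{sec:upper}

Inequality \eqref{eq:gX} does not contain $A$, but it evaluates $\ff$ along the model. We show that, outside a small event, $\ff$ is not much larger along the model than along the reference. Assumption~\ref{ass} is not needed for this.

\begin{theorem}[Pathwise upper bound]\label{thm:upper}
Let $\bb$ be $L$-Lipschitz with $\bb(0,\cdot)$ bounded. Suppose that for some finite $k,\Lambda\ge0$,
\begin{equation}\label{eq:H}
\KL\big(P_{s,t}(x)\,\|\,P_{s,t}(z)\big)\le\frac{\Lambda|x-z|^2}{(t-s)^{2k+1}},\qquad0\le s<t\le1,\quad x,z\in\R^d.
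\end{equation}
Let $\ff$ be $A$-Lipschitz with $A\ge1$, and suppose that $\E|X_0-Y_0|\le\delta$ and $\|\ff\|_{L^2(\rho_2)}\le\epsilon$, where $\epsilon>0$. Then there is an event $S$ with
\[
\PP(S^c)\le C\Theta,\qquad\E\Big[\one_S\sup_{t\le1}|X_t-Y_t|\Big]\le C(\delta+\epsilon+\Theta),
\]
where $\Theta$ is given by \eqref{eq:Theta} and $C$ depends only on $L$, $\Lambda$ and $k$.
\end{theorem}

\begin{proof}
Let $N=\lceil10(A+L)\rceil$, $\tau=1/N$, $t_j=j\tau$, $I_j=[t_j,t_{j+1}]$ and $P_j=P_{t_j,t_{j+1}}$. Let $\mathcal F_j$ be generated by $X_0$, $Y_0$ and $(W_t)_{t\le t_j}$.

\emph{Step 1: restarting the reference.} Define $Z_0=Y_0$ and $Z_{j+1}=\Psi_{t_j,t_{j+1}}(X_{t_j})$, and put
\[
U_{-1}=|X_0-Y_0|,\qquad U_j=\int_{I_j}|\ff(X_t,t)|\dd t,\qquad V_j=\int_{I_j}|\ff(\Psi_{t_j,t}(Z_j),t)|\dd t .
\]
For $t\in I_j$ and any $z$, inequality \eqref{eq:gX} on $I_j$ gives $|X_t-\Psi_{t_j,t}(z)|\le2(|X_{t_j}-z|+U_j)$. Using this on the previous block and then with $z=Z_j$, we obtain
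\begin{equation}\label{eq:close}
|X_{t_j}-Z_j|\le2U_{j-1},\qquad|X_t-\Psi_{t_j,t}(Z_j)|\le4U_{j-1}+2U_j\quad(t\in I_j).
\end{equation}
Hence $U_j\le V_j+A\tau(4U_{j-1}+2U_j)$. Since $A\tau\le1/10$, this gives $U_j\le2V_j+\frac12U_{j-1}$. By the triangle inequality in $\ell^q$, for $q\in\{1,2\}$ and $0\le J\le N$,
\begin{equation}\label{eq:UV}
\Big(\sum_{j=-1}^{J-1}U_j^q\Big)^{1/q}\le2U_{-1}+4\Big(\sum_{j=0}^{J-1}V_j^q\Big)^{1/q}.
\end{equation}

\emph{Step 2: a likelihood ratio.} By \eqref{eq:H}, the measures $P_j(x)$, $x\in\R^d$, are mutually equivalent. Using jointly measurable densities, define
\[
D_0=1,\qquad D_{j+1}=D_j\,\frac{\dd P_j(Z_j)}{\dd P_j(X_{t_j})}(Z_{j+1}).
\]
Given $\mathcal F_j$, the law of $Z_{j+1}$ is $P_j(X_{t_j})$. So $D$ is a positive martingale, and for every Borel $\psi\ge0$,
\[
\E[D_{j+1}\psi(Z_{j+1})]=\E\Big[D_j\int\psi\dd P_j(Z_j)\Big].
\]
By induction, $\E[D_j\psi(Z_j)]=\E\psi(Y_{t_j})$. The flow on $I_j$ is independent of $\mathcal F_j$, so the Cauchy--Schwarz inequality in time yields
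\begin{equation}\label{eq:DV}
\E[D_jV_j^2]\le\tau\epsilon_j^2,\qquad\text{where }\epsilon_j^2=\int_{I_j}\E|\ff(Y_t,t)|^2\dd t\ \text{ and }\ \sum_j\epsilon_j^2\le\epsilon^2.
\end{equation}

\emph{Step 3: stopping.} Fix $M\ge e^2$ and let $r=\tau^{k+1/2}\sqrt{\log M}$. Set $\theta=0$ if $U_{-1}>r$. Otherwise let $\theta$ be the first $j<N$ with $D_j<1/M$, or $N$ if there is none. Let $S=\{\theta=N\}$ and $H=\E[-\log D_\theta]$. We have $\{j<\theta\}\in\mathcal F_j$ and $\one_{\{j<\theta\}}\le MD_j$. Therefore \eqref{eq:H}--\eqref{eq:DV} give
\begin{align*}
H&=\E\sum_{0\le j<\theta}\KL\big(P_j(X_{t_j})\,\|\,P_j(Z_j)\big)
\le4\Lambda\tau^{-2k-1}\,\E\sum_{0\le j<\theta}U_{j-1}^2\\
&\le C\tau^{-2k-1}\Big(\E\big[U_{-1}^2\one_{\{U_{-1}\le r\}}\big]+\E\sum_{0\le j<\theta}V_j^2\Big)\\
&\le C\tau^{-2k-1}(r\delta+M\tau\epsilon^2)\le C\big(\alpha\sqrt{\log M}+M\beta\big).
\end{align*}
The function $\varphi(u)=u-1-\log u$ is convex and nonnegative, so $\E\varphi(D_{j\wedge\theta})\le\E\varphi(D_\theta)=H$. Moreover $\varphi\ge\frac12\log M$ on $(0,1/M]$ and $\varphi\ge\frac16$ on $(0,\frac12]$. By Markov's inequality,
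\begin{equation}\label{eq:bad}
\PP(S^c)\le\frac\delta r+\frac{2H}{\log M},\qquad\PP\big(j<\theta,\ D_j<\tfrac12\big)\le6H.
\end{equation}

\emph{Step 4: the error on $S$.} Split $\{j<\theta\}$ according to whether $D_j\ge\frac12$. By \eqref{eq:DV}, \eqref{eq:bad} and Cauchy--Schwarz,
\[
\E[V_j\one_{\{j<\theta\}}]\le\sqrt\tau\,\epsilon_j\big(\sqrt2+\sqrt{6MH}\big).
\]
Since $\sum_j\sqrt\tau\,\epsilon_j\le\epsilon$, inequalities \eqref{eq:gX} and \eqref{eq:UV} give
\[
\E\Big[\one_S\sup_t|X_t-Y_t|\Big]\le C\big(\delta+\epsilon+\epsilon\sqrt{MH}\big)\le C\Big(\delta+\epsilon+\epsilon^2M\log M+\frac H{\log M}\Big).
\]
As $\epsilon^2\le\beta$, each of $\delta/r$, $H/\log M$ and $\epsilon^2M\log M$ is at most
\[
C\Big(\frac{\alpha}{\sqrt{\log M}}+\beta M\log M\Big).
\]
Take $M=e^2+\sqrt s$ with $s=\alpha/\beta$. Then $\log M\ge\frac12\log(2+s)$ and $M\log M\le C\big(1+s/\sqrt{\log(2+s)}\big)$, so the last display is at most $C\Theta$.
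\end{proof}

We now check \eqref{eq:H}. The argument is the standard coupling by change of measure \cite{GW}, with the explicit steering control of \cite{Triggiani}.

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{ass} with Kalman index $k<\infty$, inequality \eqref{eq:H} holds for some $\Lambda$.
\end{lemma}

\begin{proof}
After shifting time, let the interval be $[0,\tau]$. Choose matrices $K_i$ with $\sum_{i=0}^kB^i\sig K_i=I_d$, and $\psi\in C_c^\infty(0,1)$ with integral one. Let
\[
g(s)=\tau^{-1}\psi(s/\tau)e^{sB}(z-x),\qquad u=-\sum_{i=0}^kK_ig^{(i)}.
\]
Integration by parts gives $\int_0^\tau e^{-sB}\sig u\dd s=-\int_0^\tau e^{-sB}g\dd s=x-z$. So the solution of $\dot\Delta=B\Delta+\sig u$, $\Delta_0=z-x$, has $\Delta_\tau=0$. Also $|u|+|\Delta|\le C\tau^{-k-1}|x-z|$.

Let $Y$ be the reference started from $x$. Then $Y+\Delta$ starts from $z$, agrees with $Y$ at time $\tau$, and solves the reference equation driven by $W+\int v\dd s$, where $v_s=u(s)+F(Y_s,s)-F(Y_s+\Delta_s,s)$. The process $v$ is bounded by $C\tau^{-k-1}|x-z|$. Girsanov's theorem and the data processing inequality bound the left side of \eqref{eq:H} by $\frac12\E\int_0^\tau|v_s|^2\dd s\le C\tau^{-2k-1}|x-z|^2$.
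\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Couple $X_0$ and $Y_0$ optimally. The case $k=\infty$ follows from \eqref{eq:gY}. For $k<\infty$, the upper bound in \eqref{eq:trunc} follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:entropy}.

For \eqref{eq:full}, starting the model from $m_2$ instead of $m_1$ changes its terminal law by at most $e^{A+L}\delta$. So we may assume $\delta=0$, and then $\Theta=\beta$. If $\beta\ge1$, use \eqref{eq:gY}. If $\beta<1$, use Theorem~\ref{thm:upper} on $S$, and \eqref{eq:gY} with Cauchy--Schwarz on $S^c$, to get
\[
\E|X_1-Y_1|\le C(\epsilon+\beta)+CA^{-1/2}e^A\epsilon\sqrt\beta .
\]
The last term absorbs $\beta=A^k\epsilon\sqrt\beta$.
\end{proof}

\begin{remark}\label{rem:bounded}
If $\delta=0$ and $\ff$ is bounded, then $|X_1-Y_1|\le e^L\|\ff\|_\infty$ by \eqref{eq:gX}. So for $k<\infty$, Theorem~\ref{thm:upper} gives
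\[
\W(\rho_1(1),\rho_2(1))\le C(1+\|\ff\|_\infty)\big(\epsilon+\min\{1,A^{2k}\epsilon^2\}\big)\le C(1+\|\ff\|_\infty)A^k\epsilon .
\]
\end{remark}

\section{Lower bounds for atomic initial measures}\label{sec:atomic}

By the definition of $k$, there is a unit vector $\xi$ with $\xi^\top B^i\sig=0$ for all $0\le i<k$. Let
\[
\eta_t=e^{-tB^\top}\xi,\qquad\ell_t(x)=\eta_t\cdot x,\qquad\nu_t=\eta_t/|\eta_t|^2 .
\]
Then $|\eta_t|\asymp1$. We have $|\sig^\top\eta_t|\le Ct^k$ if $k<\infty$, and $\sig^\top\eta_t=0$ if $k=\infty$. If the scalar function $g(\cdot,t)$ is $A$-Lipschitz, then so is $\ff(x,t)=g(\ell_t(x),t)\nu_t$, and
\begin{equation}\label{eq:ell}
\dd\ell_t(X_t)=g(\ell_t(X_t),t)\dd t+\sig^\top\eta_t\cdot\big(F(X_t,t)\dd t+\dd W_t\big).
\end{equation}
We take $g$ to vanish below a moving barrier and to be unstable above it. The barrier moves faster than the reference spreads, but more slowly than the instability grows.

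\begin{proposition}\label{prop:barrier}
Let $k<\infty$ and $h=A^{-k-1/2}$. There are constants $A_0,R_0,\kappa,C_*\ge1$ and $c>0$ with the following property. For all $A\ge A_0$, $R\ge R_0$ and $p\in(0,1]$ there are two triples $(m_1,m_2,\ff)$, with $\ff$ bounded, compactly supported and $A$-Lipschitz, such that
\begin{align*}
\text{\rm(I)}\quad&\W(m_1,m_2)\le\kappa pRh,&&\|\ff\|_{L^2(\rho_2)}^2\le C_*\,p\,e^{-cR^2}A^{-2k};\\
\text{\rm(II)}\quad&m_1=m_2,&&\|\ff\|_{L^2(\rho_2)}^2\le C_*\,p\,R^2A^{-2k}.
\end{align*}
In both cases $\Wb(\rho_1(1),\rho_2(1))\ge cp$ and $\W(\rho_1(1),\rho_2(1))\ge cpRhe^A$.
\end{proposition}

\begin{proof}
We start with $p=1$. Let $w(s)=(1+s)^{k+1}$ and $\kappa=1+2\int_0^\infty e^{-s/2}w(s)\dd s$. Take $Y_0=0$, $X_0=u_0\xi$ and $g(l,t)=A(l-q_t)_+$, where
\begin{align*}
\text{(I)}\quad&u_0=\kappa Rh,&&q_t=Rh\,w(At);\\
\text{(II)}\quad&u_0=0,&&q_t=Rh\big(w(At)-2\kappa\one_{\{At\le1\}}\big).
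\end{align*}

\emph{Step 1: fluctuations of the reference.} The process $N_t=\ell_t(Y_t)$ satisfies \eqref{eq:ell} with $g=0$ and $Y$ in place of $X$. Its drift part is at most $Ct^{k+1}(1+\sup_{s\le1}|W_s|)$. Its martingale part has deterministic quadratic variation at most $Ct^{2k+1}$. Hence
\begin{equation}\label{eq:tail}
\PP\Big(\sup_{s\le t}|N_s|>at^{k+1/2}\Big)\le Ce^{-ca^2},\qquad a>0,\quad0<t\le1 .
\end{equation}
Let $\Omega_R$ be the event that $|N_t|\le Rh\,w(At)$ for all $t\le1$. Applying \eqref{eq:tail} on each range $2^j\le1+At<2^{j+1}$ gives $\PP(\Omega_R^c)\le C\sum_{j\ge0}e^{-cR^22^j}$. This is at most $1/8$ if $R_0$ is large.

\emph{Step 2: the drift error.} Put $\varsigma_t=h(1+At)^{k+1/2}\ge t^{k+1/2}$, so that $Rh\,w(At)=R\sqrt{1+At}\,\varsigma_t$. By \eqref{eq:tail}, $\E(N_t-Rh\,w(At))_+^2\le C\varsigma_t^2e^{-cR^2(1+At)}$. In case (I) it follows that
\[
\|\ff\|^2_{L^2(\rho_2)}\le CAh^2\int_0^\infty(1+s)^{2k+1}e^{-cR^2(1+s)}\dd s\le Ce^{-cR^2}A^{-2k}.
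\]
In case (II), the interval $[0,1/A]$ contributes at most $CAR^2h^2=CR^2A^{-2k}$ in addition.

\emph{Step 3: escape of the model.} Let $u(t)=u_0+\int_0^tg(\ell_s(X_s),s)\dd s\ge0$. By \eqref{eq:gX}, $|X_t-Y_t|\le Cu(t)$. Since $F$ is Lipschitz, \eqref{eq:ell} gives a constant $K>0$ with
\begin{equation}\label{eq:lowerell}
\ell_t(X_t)\ge N_t+u(t)-K\int_0^tu(s)\dd s .
\end{equation}
On $\Omega_R$ we therefore have $u'\ge A\big(u-K\int_0^tu-Rh\,w(At)-q_t\big)$ almost everywhere. For $A\ge4K$, let $\lambda_-\le\lambda_+$ be the roots of $\lambda^2-A\lambda+AK$. They satisfy $A/2\le\lambda_+\le A$ and $K\le\lambda_-\le2K$. The function $z=u-\lambda_-\int_0^tu$ obeys $z'\ge\lambda_+z-A(Rh\,w(At)+q_t)$, so
\[
e^{-\lambda_+}z(1)\ge u_0-A\int_0^1e^{-\lambda_+t}\big(Rh\,w(At)+q_t\big)\dd t\ge Rh .
\]
The last inequality is the definition of $\kappa$ in case (I). In case (II) it also uses $2\kappa\int_0^1e^{-s}\dd s\ge\kappa$. Since $\lambda_-\ge K$ and $\lambda_+\ge A-2K$, inequality \eqref{eq:lowerell} shows that on $\Omega_R$,
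\begin{equation}\label{eq:gap}
\ell_1(X_1)\ge Rh\big(e^{A-2K}-w(A)\big),\qquad\ell_1(Y_1)\le Rh\,w(A).
\end{equation}

\emph{Step 4: truncation and dilution.} Replace $\ff$ by
\[
\min\big\{g(\ell_t(x),t),\ A|\eta_t|(J-|x|)_+\big\}\,\nu_t .
\]
This field is $A$-Lipschitz, bounded and compactly supported, and its norm is pointwise no larger than before. It agrees with the old field on any given bounded set once $J$ is large. So for large $J$, \eqref{eq:gap} still holds with probability at least $3/4$. Under any coupling of the terminal laws, the two inequalities in \eqref{eq:gap} then hold together with probability at least $1/2$. For large $A_0$ they force a distance of at least $cRhe^A\ge1$. This proves the case $p=1$.

For $p<1$, give this example weight $p$, and add to both initial measures an atom of mass $1-p$ at a point $x_*$. As $|x_*|\to\infty$ we have $\inf_t|\Psi_{0,t}(x_*)|\to\infty$ almost surely. So the contribution of the new atom to $\|\ff\|^2_{L^2(\rho_2)}$ tends to zero. By \eqref{eq:gY}, so does its contribution to $\rho_1(1)-\rho_2(1)$, in both norms. A sufficiently distant $x_*$ gives the claim.
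\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
If $k=\infty$, take $Y_0=0$, $X_0=\delta\xi$ and $g(l,t)=Al+c\sqrt A\,\epsilon\one_{\{At\le1\}}$. By \eqref{eq:ell}, $\ell_t(Y_t)\equiv0$, so the drift error is at most $\epsilon$ for small $c$. Also $\ell_1(X_1)=e^A\big(\delta+c(1-e^{-1})A^{-1/2}\epsilon\big)$ almost surely. This proves part 2.

Let $k<\infty$. It suffices to obtain each term of \eqref{eq:trunc} and \eqref{eq:full} by a separate example.

\emph{The term $\epsilon$.} Take $X_0=Y_0=0$, $a=\epsilon/(1+L)$ and $\ff(x,t)=a\xi+\bb(x-at\xi,t)-\bb(x,t)$. This field is $2L$-Lipschitz and bounded by $\epsilon$, and $X_t=Y_t+at\xi$. So the terminal distance in $\W$ is $a$. Fix $J\ge1$ with $\PP(|Y_1|\le J-1)\ge\frac12$. Testing against $\xi\cdot x$, clipped to $[-J,J]$ and divided by $2J$, shows that the distance in $\Wb$ is at least $\min\{1,a\}/(4J)$.

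\emph{The term $\delta$ in \eqref{eq:trunc}.} Fix $x_*$ so distant that $\Wb(P_{0,1}(x_*),P_{0,1}(0))\ge\frac12$. Take $\ff=0$ and $Y_0=0$. Let $X_0$ equal $x_*$ with probability $\min\{1,\delta/|x_*|\}$ and $0$ otherwise. This gives $\overline\omega\ge c\min\{1,\delta\}$.

\emph{The terms involving $\beta$.} Use (II). If $\beta\le C_*R_0^2$, take $R=R_0$ and $p=\beta/(C_*R_0^2)$. Otherwise take $p=1$ and $R=\sqrt{\beta/C_*}$. This gives $\overline\omega\ge c\min\{1,\beta\}$ and
\[
\omega\ge che^A\min\{\beta,\sqrt\beta\}=cA^{-1/2}e^A\epsilon\min\{1,A^k\epsilon\}.
\]

\emph{The terms involving $\alpha$.} Assume $\delta>0$, and use (I) with $p=\min\{1,\alpha/(\kappa R)\}$ and $R\ge R_1\sqrt{\log(2+\alpha/\beta)}$. The initial error is at most $\delta$. If the constant $R_1$ is large, then $R\ge R_0$ and
\[
C_*pe^{-cR^2}\le C_*\alpha(2+\alpha/\beta)^{-cR_1^2}\le\beta,
\]
so the drift error is at most $\epsilon$. The smallest such $R$ gives $\overline\omega\ge c\min\{1,\alpha/\sqrt{\log(2+\alpha/\beta)}\}$. Taking $R\ge\alpha$ as well gives $\omega\ge c\alpha he^A=ce^A\delta$.
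\end{proof}

\section{Lower bounds for Gaussian initial measures}\label{sec:gauss}

We now prove Theorem~\ref{thm:gauss}. The reference has a positive density on the region of interest, so the error has to live on a set of small volume. At time $t$, holding a particle against the noise requires an error of size about $t^{k-1/2}$. An $A$-Lipschitz field of that size fits in a tube of radius $t^{k-1/2}/A$. By time $t$ the tubes can be merged until they are $t^{k+1/2}$ apart, and then they fill a fraction $(At)^{-n}$ of the space. Each dyadic time scale thus costs about $t^{2k}(At)^{-n}$, and for $n>2k$ the first scale $t\asymp1/A$ dominates. Tubes with different velocities may collide, which we handle by placing them at random and deleting those that meet.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
It is enough to construct a $CA$-Lipschitz field and then rename $A$. By the properties of $\Psi$ in Section~\ref{sec:background}, the densities of $\rho_2(t)$ are bounded above, and bounded below on compact sets, uniformly in $t$.

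\emph{Step 1: coordinates.} Let $\Pi:\R^d\to\R^n$ be a linear surjection whose kernel is the range of $[\sig,\dots,B^{k-1}\sig]$. Then $\Pi B^i\sig=0$ for $i<k$, and $\Pi B^k\sig$ is onto. Define $y(x)=(y_0,\dots,y_k)$ by $y_i=\Pi B^ix$. On vectors $x=\sum_{j=0}^kB^{k-j}\sig u_j$, this map is block triangular in $(u_0,\dots,u_k)$ with diagonal blocks $\Pi B^k\sig$. So it is onto $\R^{n(k+1)}$, and there is a linear map $E:\R^n\to\R^d$ with $y(Eu)=(u,0,\dots,0)$. Under an error of the form $E\bg$, the coordinates of the model satisfy
\begin{equation}\label{eq:chain}
\dot y_0=y_1+\bg,\qquad\dot y_i=y_{i+1}\quad(0<i<k),\qquad\dd y_k=\Pi B^k(\bb\dd t+\sig\dd W_t).
\end{equation}

\emph{Step 2: scales and cells.} Let $N\ge4$ be a constant, to be fixed in Step 5. Until then, no constant depends on $N$. For $A\ge2N$, choose the integer $J$ with $N\le2^{-J}A<2N$. For $0\le j\le J$, let $t_j=2^{j-J}$, and let $w_j$ be the largest integer power of $2$ not exceeding $\min\{1,2^{3j/4}\sqrt{t_0}\}$. Put
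\[
h_j=w_jt_j^k,\qquad\lambda_j=\frac1{At_j}\le\frac{2^{-j}}N,\qquad r_j=\lambda_jh_j .
\]
Then $w_{j+1}/w_j\in\{1,2\}$, $w_J=1$, $t_j\le2w_j$, $r_j\le r_{j+1}$ and $r_J=1/A$. Moreover,
\begin{equation}\label{eq:w}
w_j^2\le2^{j/2}t_j,\qquad\sum_jt_j/w_j^2\le4\sum_j(t_j+2^{-j/2})\le C .
\end{equation}
By Doob's inequality and \eqref{eq:w}, for a large constant $C_0$ the event
\[
\Omega_0=\Big\{\sup_{t_0\le t\le t_{j+1}}|W_t-W_{t_0}|\le C_0w_j\ \text{ for all }0\le j<J\Big\}
\]
has probability at least $1/2$. Since $y$ is onto, we may also take $C_0$ so large that $\{x:|x|\le C_0,\ y(x)\in\mathcal G\}$ has volume at least $c|\mathcal G|$ for every Borel $\mathcal G\subset[0,1)^{n(k+1)}$.

Partition $[0,1)^{n(k+1)}$ into dyadic boxes with side $h_jt_j^{-i}=w_jt_j^{k-i}$ in the coordinates of $y_i$. We call these the \emph{cells of level $j$}. The partitions are nested, so each cell of level $j<J$ has a \emph{parent} of level $j+1$. There is a single cell of level $J$.

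Let $\Phi_t$ be the linear flow of $\dot y_i=y_{i+1}$ $(0\le i<k)$, $\dot y_k=0$, with $\Phi_{t_0}$ the identity. For $t_0\le t\le t_{j+1}$, both $\Phi_t$ and its inverse have operator norm at most $e^2$ for
\[
\|y\|_j=\max_{0\le i\le k}t_j^i|y_i|/h_j .
\]
For a cell $Q$ with center $c_Q$, write $\phi^Q(t)=\Phi_t(c_Q)$, with blocks $\phi_i^Q(t)$.

\emph{Step 3: the tree.} Attach to the cells independent vectors $\vartheta_Q$, uniform in the ball of radius $1/4$ in $\R^n$. For $Q$ of level $j$, let $p_Q=\phi_0^Q(t_j)+h_j\vartheta_Q$.

Fix $j<J$ and $t\in[t_j,t_{j+1}]$. Let $\mu_j$ be the affine function with $\mu_j(t_j)=1$ and $\mu_j(t_{j+1})=\lambda_j$. Then $|\dot\mu_j|\le1/t_j$ and $|\dot\mu_j|/\mu_j\le A$. For $P$ of level $j+1$, define
\[
G_P(t)=\phi_0^P(t)+h_{j+1}\vartheta_P,\qquad\bg_P(y,t)=\phi_1^P(t)-y_1+\frac{\dot\mu_j}{\mu_j(t)}\big(y_0-G_P(t)\big).
\]
The field $\bg_P$ is $(A+1)$-Lipschitz, and $G_P(t_{j+1})=p_P$. When $\bg=\bg_P$ in \eqref{eq:chain}, we have, whatever the noise,
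\begin{equation}\label{eq:contract}
y_0(t)-G_P(t)=\mu_j(t)\big(y_0(t_j)-G_P(t_j)\big).
\end{equation}
For a child $Q$ of $P$, let
\[
\gamma_Q(t)=G_P(t)+\mu_j(t)\big(p_Q-G_P(t_j)\big)
\]
be the path \eqref{eq:contract} started at $p_Q$. Since $\|c_Q-c_P\|_j\le C$, there is $C_1\ge1$ with
\begin{equation}\label{eq:C1}
|p_Q-G_P(t_j)|\le C_1h_j,\qquad\text{and hence}\qquad|\gamma_Q(t_{j+1})-p_P|\le C_1r_j .
\end{equation}

\emph{Step 4: guided trajectories.} Take $|x|\le C_0$ with $\zeta=y(x)$ in the unit cube, and let $Q_j$ be the cell of level $j$ that contains $\zeta$. Suppose that $|\zeta_0-p_{Q_0}|\le r_0$. Let $\widehat X$ start from $x$ at time $t_0$ and, on each $[t_j,t_{j+1}]$, solve the model equation with error $E\bg_{Q_{j+1}}(y(\cdot),t)$. Write $y(t)=y(\widehat X_t)$. We claim that, on $\Omega_0$ and for $t\in[t_j,t_{j+1}]$,
\begin{equation}\label{eq:tube}
|y_0(t)-\gamma_{Q_j}(t)|\le2C_1r_j,\qquad|y_i(t)-\phi_i^{Q_j}(t)|\le C_2h_jt_j^{-i}\quad(1\le i\le k),\qquad|\widehat X_t|\le C_3 .
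\end{equation}

The first bound follows by induction on $j$. If it holds at $t_j$, it persists until $t_{j+1}$ by \eqref{eq:contract}. Then \eqref{eq:C1} gives $|y_0(t_{j+1})-p_{Q_{j+1}}|\le2C_1\lambda_jr_j+C_1r_j\le2C_1r_{j+1}$.

Next, \eqref{eq:contract} and \eqref{eq:C1} show that $|\dot y_0|\le C+3C_1h_j/t_j\le C$. The error acting on $\widehat X$ equals $E(\dot y_0-y_1)$, so its norm is at most $C(1+|\widehat X_t|)$. Gr\"onwall's inequality now gives the third bound on $\Omega_0$.

Finally, \eqref{eq:chain} gives $|y_k(t)-\zeta_k|\le C(t_j+w_j)\le Cw_j$ for all $t\in[t_0,t_{j+1}]$. Repeated integration yields $|y_i(t)-\Phi_t(\zeta)_i|\le Cw_jt_j^{k-i}$ for $i\ge1$. Since $\|\Phi_t(\zeta)-\phi^{Q_j}(t)\|_j\le C$, the second bound follows.

\emph{Step 5: deleting collisions.} For $Q$ of level $j<J$ and $t\in[t_j,t_{j+1}]$, define the tube
\[
T_Q(t)=\big\{y:\ |y_0-\gamma_Q(t)|\le2C_1r_j,\ \ |y_i-\phi_i^Q(t)|\le C_2h_jt_j^{-i}\ \ (1\le i\le k)\big\}.
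\]
Call $Q$ \emph{bad} if $\dist(T_Q(t),T_{Q'}(t))\le2r_j$ for some such $t$ and some cell $Q'$ of level $j$ with a different parent. All other cells are \emph{good}.

Every $y\in T_Q(t)$ has $\|y-\phi^Q(t)\|_j\le C$. So a collision forces $\|c_Q-c_{Q'}\|_j\le C$, which leaves a deterministic list of at most $C$ candidates $Q'$. For each of them, a collision requires $|\gamma_Q(t)-\gamma_{Q'}(t)|\le Cr_j$ at some time. The relative speed of these two paths is at most $Ch_j/t_j$. So the same inequality, with a larger $C$, holds at one of $\lceil1/\lambda_j\rceil$ equally spaced times.

At a fixed time, $\gamma_Q(t)$ is a deterministic vector plus
\[
\mu_j(t)h_j\vartheta_Q+(1-\mu_j(t))h_{j+1}\vartheta_P,
\]
where $P$ is the parent of $Q$. One of the two coefficients is at least $h_j/2$, so $\gamma_Q(t)$ has density at most $Ch_j^{-n}$. It is independent of $\gamma_{Q'}(t)$, because the parents differ. Thus $Q$ is bad with probability at most $C\lambda_j^{-1}(r_j/h_j)^n=C\lambda_j^{n-1}$.

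The sum of these bounds over $j$ is at most $C/N$. Fix $N$ so that it is at most $1/2$. Then fix a realization of $(\vartheta_Q)$ in which at least half of the cells of level $0$ are good together with all their ancestors. We call these cells \emph{surviving}.

\emph{Step 6: the field.} Let $\bg=0$ for $t<t_0$. For $t\in[t_j,t_{j+1})$, let $\bg=\sum_P\chi_P\bg_P$, where $P$ runs over the cells of level $j+1$ and
\[
\chi_P(y,t)=\max_Q\big(1-\dist(y,T_Q(t))/r_j\big)_+ .
\]
The maximum is over the good children of $P$, and it is zero if there are none. The functions $\chi_P(\cdot,t)$ have disjoint supports. On the support of $\chi_P$ we have $|y_1-\phi_1^P|\le Ch_j/t_j$ and $|y_0-G_P|\le C_1\mu_jh_j+Cr_j$. Therefore
\[
|\bg_P|\le Ch_j/t_j=CAr_j\le C
\]
there. Since $\chi_P$ is $r_j^{-1}$-Lipschitz, $\bg$ is bounded and $CA$-Lipschitz. The same is true of
\[
\ff(x,t)=\min\{1,(C_3+1-|x|)_+\}\,E\bg(y(x),t).
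\]
The $r_j$-neighborhood of $T_Q(t)$ has volume at most $C\lambda_j^n|Q|$, so the support of $\bg(\cdot,t)$ has volume at most $C\lambda_j^n$. The upper bound on the density of $\rho_2(t)$, inequality \eqref{eq:w} and $n\ge2k+1$ now give
\[
\|\ff\|_{L^2(\rho_2)}^2\le C\sum_{j<J}t_j\Big(\frac{h_j}{t_j}\Big)^2\lambda_j^n\le Ct_0^{2k}\sum_{j\ge0}2^{j(2k+1/2-n)}\le CA^{-2k}.
\]

\emph{Step 7: the terminal error.} Let $\mathcal G$ be the set of points $\zeta$ that lie in a surviving cell $Q$ and satisfy $|\zeta_0-p_Q|\le r_0$. Since $|\vartheta_Q|\le\frac14$ and $\lambda_0\le\frac14$, this ball around $p_Q$ lies in the closure of the $y_0$-factor of $Q$. Hence $|\mathcal G|\ge c\lambda_0^n\ge c(2N)^{-n}$.

The variable $X_{t_0}$ has law $\rho_2(t_0)$ and is independent of $\Omega_0$. So the event
\[
\Omega_0\cap\{|X_{t_0}|\le C_0,\ y(X_{t_0})\in\mathcal G\}
\]
has probability at least some $p_0>0$ that does not depend on $A$. On this event, \eqref{eq:tube} shows that the guided trajectory from $X_{t_0}$ stays where $\ff=E\bg_{Q_{j+1}}$. By pathwise uniqueness it coincides with $X$. Thus $|X_1|\le C_3$ and $|\Pi X_1-p_*|\le2C_1/A$, where $p_*$ is the point attached to the cell of level $J$.

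The density of $Y_1$ is bounded, so there is $s>0$, independent of $A$, with
\[
\PP\big(|Y_1|\le C_3+1,\ |\Pi Y_1-p_*|\le2s\big)\le p_0/2 .
\]
For $A\ge2C_1/s$, every coupling of the terminal laws therefore moves mass at least $p_0/2$ by a distance at least $\min\{1,s/\|\Pi\|\}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For references that satisfy Assumption~\ref{ass}, we have found the best form of Wasserstein uncertainty propagation at a fixed horizon, up to constants. If the noise reaches every direction in $k$ steps and the initial measures agree, then a drift error $\epsilon=o(A^{-k})$ guarantees a vanishing terminal error in the truncated distance, and $\epsilon=O(A^{-k})$ does not. If some direction is never reached, the exponential constant of \cite{CKZ} is necessary.

Two questions remain open. First, we have not determined the threshold for a fixed Gaussian initial measure when $n\le2k$. This case includes kinetic Langevin dynamics in one and two space dimensions, where the sum in Step 6 is no longer dominated by its first term. Second, Theorem~\ref{thm:upper} applies to any Lipschitz reference that satisfies \eqref{eq:H}, while our lower bounds use the linear structure of the noiseless coordinates. For a general nonlinear reference, it is natural to ask whether $k$ is replaced by the largest number of brackets with the drift needed in H\"ormander's condition.

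\begin{thebibliography}{99}

\bibitem{AV} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In \emph{ICLR}, 2023.

\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

\bibitem{BDD} J.~Benton, G.~Deligiannidis, and A.~Doucet. Error bounds for flow matching methods. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem{Birrell} J.~Birrell. Sensitivity of SDE solutions to perturbations of the diffusion and drift. arXiv:2606.06231, 2026.

\bibitem{CdR} P.-E. Chaudru de Raynal. Weak regularization by stochastic drift: result and counter example. \emph{Discrete and Continuous Dynamical Systems}, 38, 2018.

\bibitem{CdRM} P.-E. Chaudru de Raynal and S.~Menozzi. Regularization effects of a noise propagating through a chain of differential equations: an almost sharp result. \emph{Transactions of the American Mathematical Society}, 375, 2022.

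\bibitem{CCLLLS} S.~Chen, S.~Chewi, H.~Lee, Y.~Li, J.~Lu, and A.~Salim. The probability flow ODE is provably fast. In \emph{NeurIPS}, 2023.

\bibitem{CCLLSZ} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In \emph{ICLR}, 2023.

\bibitem{CKZ} Z.~Chen, M.~A. Katsoulakis, and B.~J. Zhang. Robustness and structure preservation in flow-based generative models via Wasserstein path-space divergences. arXiv:2410.01244.

\bibitem{GW} A.~Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{Journal of Differential Equations}, 253, 2012.

\bibitem{HHL} D.~Z. Huang, J.~Huang, and Z.~Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.

\bibitem{Kozhina} A.~Kozhina. Stability of densities for perturbed degenerate diffusions. arXiv:1602.04770, 2016.

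\bibitem{LLT} H.~Lee, J.~Lu, and Y.~Tan. Convergence for score-based generative modeling with polynomial complexity. In \emph{NeurIPS}, 2022.

\bibitem{MZK} N.~Mimikos-Stamatopoulos, B.~J. Zhang, and M.~A. Katsoulakis. Score-based generative models are provably robust: an uncertainty quantification perspective. In \emph{NeurIPS}, 2024.

\bibitem{Seidman} T.~I. Seidman. How violent are fast controls? \emph{Mathematics of Control, Signals, and Systems}, 1, 1988.

\bibitem{Triggiani} R.~Triggiani. Constructive steering control functions for linear systems and abstract rank conditions. \emph{Journal of Optimization Theory and Applications}, 74, 1992.

\bibitem{Xia} Q.~Xia. Optimal paths related to transport problems. \emph{Communications in Contemporary Mathematics}, 5, 2003.

\bibitem{Zhou} Y.~Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757, 2026.

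\end{thebibliography}

\end{document}
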